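# Recognizing Returning Sessions in Federated Learning from Losses and Gradients: Nearly Tight Round Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** When devices join and leave a federated learning (FL) system, the same objective may return many times. Chang et al. exploit this by recognizing earlier sessions from gradient signatures taken at a pilot model. We determine how far this idea can go when objectives recur exactly. Suppose that $S$ sessions carry at most $H\le S$ distinct smooth, possibly nonconvex objectives, and let $N$ be the standard bound on the gradient descent steps needed to find an $\varepsilon$-stationary model. In each round, the server observes only the exact loss and gradient at one model. In the worst case over objectives, dimension and schedule, the optimal average number of rounds per session is
$$\max\Big\{\frac{NH}{S},\ \sup_{r=1,2,\dots}\min\big\{H^{1/r},\,N(H/S)^{1/r}\big\}\Big\},$$
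up to a factor $(SN)^{o(1)}$. The lower bound holds for randomized servers, and the matching algorithm is deterministic. For $H=N$ and $S=N^a$, with $a$ a fixed positive integer, the answer is $N^{1/a+o(1)}$. A server that is given the objectives in advance needs only $\lfloor\log_2H\rfloor+1$ rounds.

## I. Introduction

Device arrivals and departures divide FL into sessions, each with its own objective. Chang et al. [1] proposed a way to reuse old sessions. Their server runs a few auxiliary rounds from a *pilot* model and records the resulting pseudo-gradient as a signature. It then initializes training from stored models with similar signatures. In their experiments, where departed devices return with the same data, the target accuracy is recovered almost at once. Their convergence theorem takes the initial model as given, and they leave the analysis of the initialization rule open.

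We study a case that favors this idea: objectives recur exactly, and there is no noise. The server may store everything, choose pilots adaptively, and use losses as well as gradients.

**Illustrative Example:** Suppose that training from scratch takes $N$ rounds, and that $N$ objectives recur over $N^{10}$ sessions. Retraining costs up to $N$ rounds per session, and so does trying every stored model. Since an objective appears $N^9$ times on average, one might expect the server to learn to recognize it in about $\log N$ rounds. The optimal worst-case cost turns out to be $N^{1/10+o(1)}$ rounds per session.

**Question:** *How many rounds does a session need when the server must learn to recognize returning objectives from losses and gradients alone?*

**Difference from Searching a Known Library:** If the objectives are known, a good pilot can be computed by following the gradient of the majority. In FL, the server can query only the objective that is present. A schedule that dwells on small groups of objectives can therefore delay the discovery of good pilots for a long time.

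### Summary of Contributions

All results concern smooth, possibly nonconvex objectives that recur exactly, with one exact loss and gradient evaluation per round.

- We prove the lower bound in the abstract, up to a polylogarithmic factor, for every randomized server (Theorem 1). The instance has high dimension and its schedule is fixed in advance. Rounds spent after a session reaches its target are free.
- We give a deterministic algorithm that matches this bound up to a factor $(SN)^{o(1)}$, in every dimension and for every schedule (Theorem 2).
- We count the sessions that must miss a deadline of $V$ rounds. When $H$ and $N>V$ are fixed powers of $V$ and the exponent of $H$ is not an integer, the optimal worst-case count is $H(N/V)^{\lfloor\log_VH\rfloor}V^{o(1)}$ (Corollary 1).

## II. Related Works

Ruan et al. [2] analyze FL with flexible device participation, and Chang et al. [1] introduce the session model and the pilot signatures studied here. Clustered FL [3] chooses among several models by evaluating all of them. Srinivas and Blum [4] compete with several warm starts at an overhead polynomial in their number, treating the solver as a black box. Recurrence is also studied through regret [5], [6] and, for independent random inputs, through self-improving algorithms [7]. None of these works gives the oracle complexity of recurring objectives.

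For one smooth nonconvex objective, Carmon et al. [8] proved that the $N$ steps of gradient descent are optimal up to a constant. For our problem, independent copies of their instance give the lower bound $\Omega(1+NH/S)$. Trying all stored models, or retraining, gives the upper bound $O(\min\{N,\,H+NH/S\})$. We know of no better earlier bounds. In the example above they are $\Omega(1)$ and $O(N)$, and we improve both polynomially.

Several ingredients are borrowed. The chain links and the random embedding in the lower bound come from [8]; see also [9]. Our groups of objectives use the polynomial set systems of Kautz and Singleton [10]. Proposition 1 is an instance of the halving method [11], [12]. The algorithm merges its checkpoints like a binary counter, as in Bentley and Saxe [13].

## III. System Model and Theoretical Analysis

### A. System Model

Session $s\in\{1,\dots,S\}$ has a global loss $F^{(s)}:\mathbb R^M\to\mathbb R$, the weighted average of the losses of its devices.

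**Assumption 1 (Smooth Losses).** Each $F^{(s)}$ is nonnegative, has a $\beta$-Lipschitz gradient, and satisfies $F^{(s)}(0)\le\Delta$.

**Assumption 2 (Exact Recurrence).** The sequence $F^{(1)},\dots,F^{(S)}$ is fixed in advance and contains at most $H$ distinct functions, called *types*.

**Assumption 3 (Loss and Gradient Feedback).** In each round the server broadcasts one model $w$ and receives $F^{(s)}(w)$ and $\nabla F^{(s)}(w)$. It knows the problem parameters and the session boundaries, but has no other information about the current type. Its memory and computation are unrestricted.

A model is *stationary* for session $s$ if $\|\nabla F^{(s)}(w)\|\le\varepsilon$. The *time-to-accuracy* $\tau_s$ is the first round of the session in which a stationary model is broadcast, or $\infty$ if there is none. Put
$$N=\lfloor2\beta\Delta/\varepsilon^2\rfloor .$$
From a nonstationary model, a gradient step with step size $1/\beta$ lowers the loss by more than $\varepsilon^2/(2\beta)$. Gradient descent from $0$ therefore gives $\tau_s\le N+1$.

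We assume $S\ge H\ge2$ and $N\ge2$. Unless stated otherwise, $\lambda=\log_2(SN)$, and all unspecified constants are absolute. Define
$$\rho=\max\Big\{\frac{NH}{S},\ \sup_{r=1,2,\dots}\min\big\{H^{1/r},\,N(H/S)^{1/r}\big\}\Big\}.\tag{1}$$
Letting $r\to\infty$ shows that $\rho\ge1$.

### B. Theoretical Analysis

We begin with the benchmark in which nothing has to be learned.

**Proposition 1 (Known Types).** *Under Assumptions 1–3, a server that is also given the list of types can ensure $\tau_s\le\lfloor\log_2H\rfloor+1$ in every session.*

*Proof.* The candidates are the types consistent with the answers so far in this session. The server performs the following computation, starting at $w=0$. While more than half of the candidates share the same loss and the same gradient $g$ at $w$, with $\|g\|>\varepsilon$, it replaces $w$ by $w-g/\beta$. Two majorities intersect, so the shared loss drops by more than $\varepsilon^2/(2\beta)$ from one iteration to the next. The computation therefore stops.

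The server broadcasts the final $w$. Either this model is stationary, or at most half of the candidates remain. The true type always remains, so the second case occurs at most $\lfloor\log_2H\rfloor$ times. ∎

**Theorem 1 (Lower Bound on Time-to-Accuracy).** *For all $S,H,\beta,\Delta,\varepsilon$ as above and every finite $T$, there are a dimension $M$ and a random instance satisfying Assumptions 1–3 with the following property. Every randomized server that uses at most $T$ rounds per session has*
$$\mathbb E\Big[\frac1S\sum_{s=1}^S\tau_s\Big]=\Omega(\rho/\lambda^6).$$
*This holds even if the server is told the index of each session's type after that session ends.*

The complete proof is in the Appendix. It has three parts.

*Nested chains.* The sessions are the leaves of a tree of height $r$ and degree about $N$. Every node owns a chain of hidden directions and a group of types. While the schedule stays below a node, all types presented belong to its group, and they conceal the next direction of the parent's chain.

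*Local information.* The answer to any query depends on membership in only logarithmically many groups.

*Small intersections.* There are $q^r$ types, and the current one is uniform in a set of size $q$. Every finished group meets this set in few types. Recognition thus takes nearly $q$ rounds, for about $N^r$ sessions.

**Remark 1 (Scope of Theorem 1).** All devices in a session can hold the same loss, so the bound needs no heterogeneity within a session. With full-batch gradients, a round with $e$ local steps is then simulated by $e$ of our rounds. The bound, divided by $e$, therefore applies to federated averaging with the initialization rule of [1], counting its auxiliary rounds. It does not apply to protocols that identify the current data through a side channel.

**Design Implications:** A pilot is worth keeping if it separates many types from many others. If many types agree at a pilot, their common gradient leads to a new pilot with lower loss. A long run of such steps may have been driven by only a few types, so it should be confirmed by a proportionally larger number of them.

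## IV. Dynamic Pilot Construction

**Theorem 2 (Upper Bound on Time-to-Accuracy).** *Under Assumptions 1–3, a deterministic server achieves, in every dimension and for every schedule,*
$$\frac1S\sum_{s=1}^S\tau_s\le\rho\cdot\exp\big(O(\lambda^{2/3}\log\lambda)\big).$$
*It ends each session at the first stationary model.*

The server is assembled from caches. For real $n,\mu\ge1$, an **$(n,V,\mu)$-cache** is a deterministic procedure that receives sessions one at a time and spends at most $V$ rounds on each. It stops as soon as it broadcasts a stationary model. If it finds none, the session is a *miss*, and the cache is handed a stationary model for that session before the next one begins. On every finite input with $n'\le n$ types, it must have at most $\mu n'$ misses. We call $n$ its capacity.

Fix integers $2\le K\le k\le N$. We construct a cache of each capacity $n\le H$ by recursion.

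If $n<3k$, the cache stores the first $\lfloor n\rfloor$ models handed to it and tries them all. This is an $(n,3k,1)$-cache.

If $n\ge3k$, it uses copies of a *small* $(n/k,V',\mu_1)$-cache and a *large* $(n/K,V',\mu_2)$-cache. Set
$$m=\Big\lfloor\frac n{3k}\Big\rfloor,\qquad \theta=\frac{KN}{n},\qquad Q_j=\max\{3m,\lfloor2^j/\theta\rfloor\}\quad(j\ge0).\tag{2}$$
Then $m\ge n/(6k)$, $Q_0=3m$, and $Q_j\le Q_{j+1}\le3Q_j$.

**Pilots and Signatures:** A pilot is a pair $(w,t)$, where the integer $t\ge0$ is its depth. A type $F$ *accepts* it if
$$F(w)\le\Delta-t\varepsilon^2/(2\beta).$$
The *signature* of $F$ at the pilot is $\nabla F(w)$ if $F$ accepts, and $\bot$ otherwise. Every type accepts $(0,0)$, and none accepts a pilot of depth above $N$. A type with signature $g$, where $\|g\|>\varepsilon$, also accepts $(w-g/\beta,t+1)$.

**Cells:** The cache keeps a binary routing tree. Each internal node holds a pilot and routes sessions by their signatures there. The leaves are called cells. The *population* of a cell is the set of types in the input whose signatures lead to it. Populations are used only in the analysis.

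**Stacks:** Each cell holds a stack of pilots. The bottom entry is $(0,0)$ and has rank $\infty$. The other entries have nonnegative integer ranks.

**Tests:** Each cell is always running a test of its top pilot. If its top two entries both have rank $j-1$, this is a *merge test* with quota $Q=Q_j$. Otherwise it is a *step test* with quota $Q=Q_0$.

A test opens a fresh subcache for each signature it encounters. The subcaches are small if $Q=3m$ and large otherwise. The *score* of a signature is $\lceil b/\mu_i\rceil$, where $b$ counts the misses of its subcache and $\mu_i$ is that subcache's parameter. The test *accepts* when the scores of the gradient signatures sum to $Q$. It *rejects* when the score of $\bot$ reaches $Q$.

---

**Algorithm 1: Dynamic Pilot Construction**

Start with one cell, whose stack contains only $(0,0)$. For each session, do the following, stopping if a stationary model is broadcast.

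1. **Routing.** Follow the tree to a cell, broadcasting the pilots on the way.
2. **Testing.** Broadcast the cell's top pilot $(w,t)$ and pass the session to the subcache for its signature. On a miss, forward the stationary model to that subcache when it becomes available.
3. **Updating.** If the test has ended, apply the appropriate rule and start a new test in each resulting cell.
   - *Merge test accepts.* Replace the top two entries, both of rank $j-1$, by a new entry $(w,t)$ of rank $j$.
   - *Step test accepts, and some gradient $g$ has score at least $m$.* Push $(w-g/\beta,t+1)$ with rank $0$.
   - *Step test accepts otherwise.* Choose a set of gradient signatures with total score in $[m,2m)$. Split the cell by membership in this set. Both children inherit the stack.
   - *Either test rejects.* Split the cell by acceptance of $(w,t)$. The accepting child inherits the stack. The rejecting child inherits it with the top entry popped.

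---

The set in the third rule exists because the scores are below $m$ and sum to $3m$. The cache gives up on a session after $V'+19\lambda k$ rounds. Lemma 2 shows that this cutoff never interrupts it when the input has at most $n$ types.

## V. Cost Analysis of Algorithm 1

Lemmas 1–3 concern a finite input with $n'\le n$ types. They and Proposition 2 hold for any $\lambda\ge\log_2(HN)$, so they do not depend on the horizon.

**Invariants:** The following facts hold by simultaneous induction on the updates.

- Ranks strictly decrease up the stack, except that the top two may be equal. The depth of an entry is the sum of $2^j$ over the finite ranks $j$ at or below it.
- Every entry is accepted by some type, so its depth is at most $N$. Hence finite ranks are at most $\log_2N$, and there are at most $2\lambda$ entries above the bottom. The bottom entry is never popped.
- Every subcache has capacity at least the quota. Indeed, $3m\le n/k$, and a merge test has $2^j\le N$, so $2^j/\theta\le n/K$.
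- A score is at most the number of types in the population with that signature. If this number is below $Q$, the claim is the subcache's guarantee. Otherwise it holds because scores rise in unit steps and never exceed $Q$.

In particular, a test on a population of size $p$ has at most
$$\mu_i\min\{2Q,p\}\tag{3}$$
misses.

When an entry $e$ of rank $j$ is created, let $W_e$ be the set of types in the current population that accept it. A gradient with positive score has norm above $\varepsilon$. Thus a push has $|W_e|\ge m$, while a merge has $|W_e|\ge Q_j$. In both cases,
$$|W_e|\ge Q_j/3\ge m,\qquad 2^j\le2\theta Q_j\le6\theta|W_e|.\tag{4}$$

The *lineage* of a type is the sequence of tests run in the cells whose populations contain it. A *stretch* is a consecutive part of a lineage, including the updates that follow its tests. An entry is *terminal* for a stretch if it is created in the stretch and is not consumed by a merge in the stretch. A terminal entry is either popped or still on the stack at the end.

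**Lemma 1 (Few Terminal Entries per Type).** *If a stretch starts with a population of size $p$, then*
$$\sum_{e\ \mathrm{terminal}}|W_e|\le2\lambda p.$$

*Proof.* Fix a type $h$ in the initial population. Consider the moment just before a split removes $h$ from the lineage's population, or the end of the stretch if this never happens.

Suppose that $h\in W_e$ and $e$ is terminal. Then $e$ was created before this moment. It was not popped earlier, since popping $e$ removes every type that accepts it. So $e$ is on the stack at this moment, and there are at most $2\lambda$ such entries. Summing over $h$ proves the claim. ∎

**Lemma 2 (Rounds per Session).** *A session uses at most $V'+19\lambda k$ rounds.*

*Proof.* Consider the whole lineage of its type. By Lemma 1 and (4), at most $2\lambda n/m$ splits pop an entry. Every other split removes at least $m$ types, so there are at most $n/m$ of those. Since $n/m\le6k$, routing takes at most $18\lambda k$ rounds. Testing takes at most $1+V'$ more. ∎

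**Lemma 3 (Misses).** *With $\mu_*=KN\mu_1/k+\mu_2$, the cache has $O(\lambda^3\mu_*n')$ misses.*

*Proof.* Note that $\mu_*\ge\max\{\mu_1,\mu_2\}$. We first bound the misses in a stretch with initial population size $p$. Its tests are of four kinds.

*Tests that create an entry.* Every entry created in the stretch is terminal or is eventually merged into a terminal entry. A terminal entry $e$ of rank $i$ accounts in this way for at most $2^{i-j}$ entries of rank $j\le i$. By (2) and (3), creating an entry of rank $j$ costs at most $6m\mu_1+2^{j+1}\mu_2/\theta$ misses. The total for $e$ is at most
$$2^i\big(12m\mu_1+2\lambda\mu_2/\theta\big)\le24\lambda\mu_*|W_e|,$$
where we used (4) and $\theta m\le KN/(3k)$. By Lemma 1, these tests cost at most $48\lambda^2\mu_*p$.

*Tests that split without a pop in this lineage.* Such a test removes at least $Q/3$ types and costs at most $2Q\mu_*$. The total is at most $6\mu_*p$.

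*Tests that pop an entry created in the stretch.* If the entry $e$ has rank $j$, the quota is at most $Q_{j+1}\le9|W_e|$. By Lemma 1, the total is at most $36\lambda\mu_*p$.

*Remaining tests.* At most $2\lambda$ tests pop older entries, and at most one test is unfinished. Each costs at most $\mu_*p$ by (3).

The stretch therefore has $O(\lambda^2\mu_*p)$ misses. Now divide the misses of every test equally among the types in its population. A lineage consists of at most $1+\log_2n\le\lambda$ stretches in which the population size varies by at most a factor of two. Its type is charged $O(\lambda^2\mu_*)$ in each. Summing over the $n'$ types finishes the proof. ∎

**Proposition 2 (Cache Guarantee).** *For a sufficiently large constant $C$, there is an $(H,O(\lambda^2k),\mu)$-cache with*
$$\mu=(C\lambda^3)^{\lfloor\log_KH\rfloor}\,(KN/k)^{\lfloor\log_kH\rfloor}.$$

*Proof.* We prove the formula with $n$ in place of $H$, by induction along the recursion. It holds for the list cache. Both recursive calls lower $\lfloor\log_Kn\rfloor$ by at least one. The small call also lowers $\lfloor\log_kn\rfloor$ by one, and the large call does not raise it. Lemma 3 then gives the formula. The recursion has depth at most $\lambda$, so Lemma 2 gives the bound on rounds. ∎

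**Proof of Theorem 2.** Take $K=2^{\lceil\lambda^{1/3}\rceil}$ and $k_0=2^{\lceil\lambda^{2/3}\rceil}$. If $N<k_0$, gradient descent suffices.

Otherwise, keep the cache of Proposition 2 for each power of two $k\in[k_0,N]$. Pass each session through these caches in increasing order of $k$ until one succeeds. If all of them miss, run gradient descent. Hand the resulting stationary model to every cache that missed.

Let $b_k$ be the number of misses of cache $k$, and let $r=\lfloor\log_kH\rfloor$. Since $r\le\lambda^{1/3}$ and $\log_KH\le\lambda^{2/3}$,
$$b_k\le\Gamma\min\{S,\,H(N/k)^r\},\qquad\Gamma=\exp\big(O(\lambda^{2/3}\log\lambda)\big).$$
After a miss of cache $k$, the next stage takes $O(\lambda^2k)$ rounds. This includes the last stage, where $N+1\le2k$. Hence
$$\frac1S\sum_s\tau_s\le O(\lambda^2)\Big(k_0+\Gamma\sum_kk\min\Big\{1,\frac HS\Big(\frac Nk\Big)^r\Big\}\Big).$$

A summand with $r=0$ is at most $NH/S$. For $r\ge1$, put $y=N(H/S)^{1/r}$. The summand is then
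$$k\min\{1,(y/k)^r\}\le\min\{k,y\}\le\min\{H^{1/r},y\}.$$
So each of the at most $\lambda$ summands is at most $\rho$. Since $\rho\ge1$, the theorem follows. ∎

**Corollary 1 (Missed Deadlines).** *Fix $\nu>1$ and a noninteger $\gamma>0$. Let $H=\lfloor V^\gamma\rfloor$ and $N=\lfloor V^\nu\rfloor$, with $V\to\infty$. Under Assumptions 1–3, a deterministic server has at most*
$$V^{\gamma+(\nu-1)\lfloor\gamma\rfloor+o(1)}$$
*sessions with $\tau_s>V$, over any horizon. No randomized server with bounded session length achieves a smaller exponent in expectation for all horizons, dimensions and instances.*

*Proof.* Let $\lambda=\log_2(HN)$. For the upper bound, use Proposition 2 with $K=2^{\lceil\sqrt\lambda\rceil}$ and $k=\Theta(V/\lambda^2)$, chosen so that the cache takes at most $V$ rounds. Run gradient descent on a miss. For large $V$ we have $\lfloor\log_kH\rfloor=\lfloor\gamma\rfloor$, which gives the stated count.

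For the lower bound, apply Lemma 4 of the Appendix with $r=\lfloor\gamma\rfloor$, $J=\lfloor N/(C_0\lambda^3)\rfloor$ and a prime $q\in[2V\lambda^3,4V\lambda^3]$. For large $V$ we have $V\le J$ and $q^r\le H$, and $\lfloor H/q^r\rfloor J^r$ has the stated exponent. ∎

## VI. Conclusion

For exactly recurring smooth objectives with exact loss and gradient feedback, the optimal worst-case average time-to-accuracy is given by (1), up to a factor $(SN)^{o(1)}$. When $H$ and $S$ are fixed positive powers of $N$, this cost is polynomial in $N$, although a logarithmic number of well-chosen pilots per session would suffice. It remains open to remove the subpolynomial gap, to treat convex objectives, and to extend the algorithm to noisy feedback and approximate recurrence.

## References

[1] Z.-L. Chang, D.-J. Han, S. Hosseinalipour, M. Chiang, and C. G. Brinton, "Communication-efficient federated learning under dynamic device arrival and departure: Convergence analysis and algorithm design," arXiv:2410.05662.

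[2] Y. Ruan, X. Zhang, S.-C. Liang, and C. Joe-Wong, "Towards flexible device participation in federated learning," *AISTATS*, 2021.

[3] A. Ghosh, J. Chung, D. Yin, and K. Ramchandran, "An efficient framework for clustered federated learning," *NeurIPS*, 2020.

[4] V. Srinivas and A. Blum, "Competitive strategies to use 'warm start' algorithms with predictions," arXiv:2405.03661.

[5] O. Bousquet and M. K. Warmuth, "Tracking a small set of experts by mixing past posteriors," *J. Mach. Learn. Res.*, 2002.

[6] A. Assos, A. Brahmbhatt, and E. Hazan, "Tracking a small set of experts in online convex optimization," arXiv:2610.20416.

[7] N. Ailon, B. Chazelle, K. L. Clarkson, D. Liu, W. Mulzer, and C. Seshadhri, "Self-improving algorithms," *SIAM J. Comput.*, 2011.

[8] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, 2020.

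[9] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," *NeurIPS*, 2016.

[10] W. H. Kautz and R. C. Singleton, "Nonrandom binary superimposed codes," *IEEE Trans. Inf. Theory*, 1964.

[11] N. Littlestone, "Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm," *Mach. Learn.*, 1988.

[12] T. Hegedűs, "Generalized teaching dimensions and the query complexity of learning," *COLT*, 1995.

[13] J. L. Bentley and J. B. Saxe, "Decomposable searching problems I: Static-to-dynamic transformation," *J. Algorithms*, 1980.

## Appendix: Proof of Theorem 1

**Lemma 4 (Hard Schedule).** *There is a constant $C_0\ge1$ with the following property. Let $r\ge0$ and $1\le V\le J$ be integers, let $D=1+\lfloor\log_2J\rfloor$, and let $q$ be a prime. Suppose that*
$$q\ge2rD^2V,\qquad q^r\le H,\qquad N\ge C_0(r+1)^2DJ.$$
*Then for every $T$ there is a random instance satisfying Assumptions 1–3, in a sufficiently large dimension, such that every server using at most $T$ rounds per session has*
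$$\Pr(\tau_s>V)\ge\tfrac14\qquad\text{for all }s\le\min\{S,\lfloor H/q^r\rfloor J^r\}.$$
*The server may be told the type indices of earlier sessions.*

*Proof.* We construct a block of $J^r$ sessions using at most $q^r$ types. The instance presents $\lfloor H/q^r\rfloor$ independent blocks in succession. It is then truncated, or its last type is repeated, to give $S$ sessions.

**Step 1. Groups and Schedule.** A *node* is a string over $\{1,\dots,J\}$ of length at most $r$, and a *leaf* is a node of length $r$. Strings are ordered lexicographically, with prefixes first. Write $v\succ u$ if $v$ comes after $u$ and does not extend $u$.

Index the types by $h\in\mathbb F_q^r$. Since $q^D>J$, we can choose distinct polynomials $P_1,\dots,P_J$ over $\mathbb F_q$ of degree less than $D$. Let $\mathcal G_\varnothing=\mathbb F_q^r$, and for $1\le|u|<r$ let
$$\mathcal G_u=\{h:\ h_\ell=P_{u_\ell}(h_r)\text{ for all }\ell\le|u|\}.$$

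If $z'$ is the parent of a leaf $z$, then $|\mathcal G_{z'}|=q$. Independently for each leaf, draw $h(z)$ uniformly from $\mathcal G_{z'}$ and set $\mathcal G_z=\{h(z)\}$. The sessions are the leaves in lexicographic order, and session $z$ has type $h(z)$. For $r=0$, the block has one type and one session.

For every node $u$ with $z\succ u$,
$$|\mathcal G_u\cap\mathcal G_{z'}|\le D.\tag{5}$$
This is clear if $u$ is a leaf. Otherwise $u_\ell\ne z_\ell$ for some $\ell<r$. A type in the intersection is determined by $h_r$, which must be a root of $P_{u_\ell}-P_{z_\ell}$.

**Step 2. Objectives.** There is a coordinate $x_v$ for each nonempty string $v$ of length at most $r+1$. Fix $x_\varnothing=1$. For a string $v=ui$ with last symbol $i$, define its predecessor by $v^-=u(i-1)$ if $i>1$ and by $v^-=u$ if $i=1$. If $i<J$, also define $v^+=u(i+1)$.

Let $\Phi(t)=1/(1+e^{-t})$, so that $\Phi'>1/6$ on $[-1,1]$. Fix infinitely differentiable functions $\Psi,\sigma,\chi:\mathbb R\to[0,1]$ such that:

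- $\Psi$ is nondecreasing, is $0$ for $t\le1/2$, and is $1$ for $t\ge1$;
- $\sigma$ is $0$ for $|t|\le1/4$ and is $1$ for $|t|\ge1/3$;
- $\chi$ is $1$ for $t\le1/8$ and is $0$ for $t\ge1/4$.

Define the links
$$L_v(x)=\Psi(x_{v^-})\Phi(x_v)-\Psi(-x_{v^-})\Phi(-x_v).$$
Both partial derivatives of a link are nonnegative. For a node $u$, put
$$A_u=\sum_{i=1}^JL_{ui},\qquad Z_u=\sum_{i=1}^J\sigma(x_{(ui)^-}),\qquad B_u=\sum_{v\succ u}\sigma(x_v).$$
For $u\ne\varnothing$, let
$$E_u=(A_u-L_{u^+})\,\chi\Big(\frac{B_u}{1+Z_u}\Big),$$
where $L_{u^+}=0$ if the last symbol of $u$ is $J$. The objective of type $h$, before embedding, is
$$f_h=-A_\varnothing-\sum_{u\ne\varnothing:\ h\in\mathcal G_u}E_u.\tag{6}$$

**Step 3. Locality and Smoothness.** Call a nonempty node $u$ *active* at $x$ if $Z_u\ge1$ and $B_u\le(1+Z_u)/4$.

If $u$ is inactive, then $E_u$ vanishes near $x$. Indeed, if $Z_u<1$, then every link in $A_u-L_{u^+}$ has a predecessor coordinate of magnitude below $1/3$. If $B_u>(1+Z_u)/4$, then the factor $\chi$ vanishes.

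If $u$ and $v$ are active and $v\succ u$, then
$$Z_v\le B_u\le Z_u/2.$$
Distinct nodes of equal length are comparable under $\succ$, and $1\le Z_u\le J$ for active nodes. Therefore **at most $rD$ nodes are active at any point**, and their values $Z_u$ sum to at most $2rJ$.

Since $|L_v|\le\sigma(x_{v^-})$, we have $|A_u-L_{u^+}|\le2Z_u$. It follows that
$$|f_h|\le(4r+1)J.\tag{7}$$

Next we bound the Hessian. Each coordinate occurs in at most two links of $A_u-L_{u^+}$. Also, $\|\nabla L_v\|^2=O(\sigma(x_{v^-}))$. Finally, $(\sigma')^2=O(\sigma)$, because $\sigma$ is nonnegative with bounded second derivative.

Thus, where $u$ is active, each of $A_u-L_{u^+}$, $Z_u$ and $B_u$ has value $O(Z_u)$, gradient norm $O(\sqrt{Z_u})$ and Hessian operator norm $O(1)$. The factor $\chi(B_u/(1+Z_u))$ then has gradient norm $O(Z_u^{-1/2})$ and Hessian norm $O(Z_u^{-1})$. The product rule gives $\|\nabla^2E_u\|=O(1)$. Since also $\|\nabla^2A_\varnothing\|=O(1)$,
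$$\|\nabla^2f_h\|=O((r+1)D).\tag{8}$$

**Step 4. The View from One Session.** Fix a leaf $z$. Let $C_z$ be the sum of the links on the predecessor path from $zJ$ back to $\varnothing$. On the open set where $|x_v|<1/4$ for all $v\succ z$, we claim that
$$f_{h(z)}=-C_z-\sum_{u:\ z\succ u,\ h(z)\in\mathcal G_u}E_u.\tag{9}$$

Nodes $u\succ z$ are inactive on this set. Every nonempty prefix $u$ of $z$ has $h(z)\in\mathcal G_u$ and $B_u=0$, so $E_u=A_u-L_{u^+}$.

Now suppose that $ui$ is a prefix of $z$. The links $L_{uj}$ with $j>i+1$ vanish. The link $L_{u(i+1)}$, if it exists, is cancelled by the term $-L_{(ui)^+}$ in $E_{ui}$. The links that remain from the prefixes of $z$ are exactly those of $C_z$. This proves (9).

The terms $E_u$ in (9) involve coordinates after $z$ only through $\sigma$. This has two consequences.

- Where all coordinates after $zJ$ have magnitude below $1/4$, the function $f_{h(z)}$ does not depend on them.
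- Where all coordinates from $zi$ onward have magnitude below $1/4$, it does not depend on those after $zi$.

The same statements hold for $C_z$.

Suppose that some coordinate on the path of $C_z$ has magnitude below $1$, and let $v$ be the first such coordinate, counting from $\varnothing$. Then $|x_{v^-}|\ge1$. Since all partial derivatives of links are nonnegative,
$$|x_v|<1,\qquad\partial_vC_z>1/6.\tag{10}$$

**Step 5. Embedding.** Let $d$ be the total number of coordinates in all blocks. Independently of the types, draw a uniformly random orthonormal family of $d$ directions $e_v\in\mathbb R^M$. Write $x_v(w)=\langle e_v,w\rangle$. For $f$ equal to any $f_h$ or any $-C_z$, define
$$\widehat f(w)=\chi\Big(\frac{\|w\|}{8R}\Big)f(x(w))+\frac{\|w\|^2}{24}+(4r+1)J.$$
Here $R$ is a sufficiently large multiple of a common bound on $1$, $|f|$ and $\|\nabla f\|$ over all these functions and all draws of the types. It does not depend on $M$.

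The cutoff equals $1$ for $\|w\|\le R$ and $0$ for $\|w\|\ge2R$. Its derivatives add $O(1)$ to the Hessian. By (7) and (8), $\widehat f_h$ is nonnegative and $\beta_0$-smooth with $\beta_0=O((r+1)D)$, and $\widehat f_h(0)\le2(4r+1)J$.

Let $F_z^0$ denote $\widehat f$ for $f=-C_z$. If $\|w\|>R$, the quadratic term gives $\|\nabla F_z^0(w)\|\ge1$. If $\|w\|\le R$ and $|x_{zJ}(w)|<1$, then (10) gives a direction $e_v$ in which the derivative is below $-1/6+1/12$. Hence
$$\|\nabla F_z^0(w)\|>\tfrac1{12}\qquad\text{if }\|w\|>R\text{ or }|x_{zJ}(w)|<1.\tag{11}$$

The actual losses are
$$w\longmapsto\frac{144\varepsilon^2\beta_0}{\beta}\,\widehat f_h\Big(\frac{\beta w}{12\varepsilon\beta_0}\Big).$$
They are $\beta$-smooth and nonnegative. Their values at $0$ are at most $\Delta$ when $C_0$ is large enough. We may therefore work with $\widehat f_h$ and the stationarity threshold $1/12$.

**Step 6. Hidden Directions.** Fix the server's random coins. By increasing $T$ and adding dummy rounds, assume that every session has exactly $T\ge J$ rounds. Order the directions block by block, and lexicographically within each block.

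Before round $i$ of session $z$, call a direction *known* if it precedes $zi$ when $i\le J$, or is at most $zJ$ when $i>J$. In the *ideal game*, round $i$ is answered using the function obtained from $\widehat f_{h(z)}$ by replacing all coordinates after $zj$ by zero, where $j=\min\{i,J\}$.

In this game, every query is determined by the known directions and the types drawn so far. Conditionally on these, each unknown direction is uniform on the unit sphere of a subspace of dimension at least $M-d$.

Call the run *bad* if some query with $\|w\|\le2R$ has $|\langle e_v,w\rangle|\ge1/4$ for an unknown direction. Chebyshev's inequality and a union bound give
$$\Pr(\text{bad})\le\frac{64R^2\,STd}{M-d}\le\frac14$$
for large $M$. If the run is not bad, Step 4 shows by induction that the real and ideal games coincide. Queries with $\|w\|>2R$ have the same answer in both games because the cutoff vanishes.

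**Step 7. Failure to Recognize the Type.** Fix a session $z$ of the ideal game. Condition on all directions and on the types of all earlier sessions. Consider the *reference run* in which the first $V$ rounds of this session are answered from $F_z^0$, with the same coordinates replaced by zero. Its queries do not depend on $h(z)$.

At the $V$ truncated coordinate vectors of this run, at most $rDV$ nodes $u$ with $z\succ u$ are active in total. For $r\ge1$, the type $h(z)$ is still uniform on $\mathcal G_{z'}$. By (5), it belongs to one of their groups with probability at most
$$rD^2V/q\le1/2.$$
For $r=0$ there are no such nodes.

If $h(z)$ belongs to none of these groups, (9) shows by induction that the ideal game follows the reference run for $V$ rounds. With probability at least $1/4$, this happens and the run is not bad. On that event, the real answers in these rounds are those of $F_z^0$.

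Since $V\le J$, the direction $e_{zJ}$ is unknown before each of these rounds. Each query therefore has $\|w\|>2R$ or $|x_{zJ}(w)|<1/4$. By (11), none is stationary, so $\tau_s>V$. ∎

**Proof of Theorem 1.** Put $J=\lfloor N/(C_0\lambda^3)\rfloor$. Since $\tau_s\ge1$, we need only consider terms of (1) that exceed a sufficiently large multiple of $\lambda^6$. Every term is at most $N$, so we may assume $J\ge N/(2C_0\lambda^3)$. Also $D\le\lambda$.

For the term $NH/S$, apply Lemma 4 with $r=0$, $q=2$ and $V=J$. Each of the first $H$ sessions has expected time at least $J/4$. The average is $\Omega(NH/(S\lambda^3))$.

For a term $y=\min\{H^{1/r},N(H/S)^{1/r}\}$, the inequality $y\ge2$ implies $r+1\le\lambda$. By Bertrand's postulate, there is a prime $q$ with
$$\frac{y}{8C_0\lambda^3}\le q\le\frac{y}{4C_0\lambda^3}.$$
Set $V=\lfloor q/(2\lambda^3)\rfloor$. Then $q^r\le H$ and $q\le\frac J2(H/S)^{1/r}$, so the hypotheses of Lemma 4 hold. Moreover,
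$$\Big\lfloor\frac H{q^r}\Big\rfloor J^r\ge\frac H2\Big(\frac Jq\Big)^r\ge S.$$
Every session therefore has $\mathbb E\tau_s\ge V/4=\Omega(y/\lambda^6)$. Choosing a term of (1) that is at least $\rho/2$ completes the proof. ∎
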